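\documentclass[a4paper,11pt]{article}
\usepackage[margin=22truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Normal Form for Capacity-Achieving Linear\\
Private Information Retrieval with Adversarial Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private information retrieval (PIR) lets a user download one of several replicated messages without revealing which one.
Earlier work describes capacity-achieving schemes by rank equations or independence relations, but does not find their solutions.
This paper finds all solutions for one-round, zero-error linear schemes.
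With given numbers of colluding, unresponsive and Byzantine servers present together, a private linear scheme is correct and achieves capacity if and only if its queries have an explicit normal form.
In this form, each response consists, in suitable bases, of sums in which no message symbol is repeated, and the interference is coded by MDS array codes up to triangular terms.
The characterization is stable: for a correct and private linear scheme, the excess download and the expected defect from the normal form agree up to factors independent of the message length and the field.
Both statements extend to arbitrary collusion patterns without faulty servers, after merging the servers that an optimal fractional partition does not distinguish.
As applications, we show that MDS array codes are necessary for linear schemes that achieve capacity against any $T\ge2$ colluding servers, and we find the admissible message lengths of linear capacity-achieving robust and Byzantine PIR over every field with at least as many elements as there are servers.
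\end{abstract}

\section{Introduction}
In private information retrieval (PIR), several servers store the same $M$ messages, and a user wants one of them while hiding its index in the information-theoretic sense.
The rate of a scheme is the message length divided by the expected download, and the largest rate is the capacity.
Sun and Jafar found the capacity for non-colluding servers \cite{SJ17}.
It is also known for colluding and unresponsive servers \cite{SJ18}, for Byzantine servers \cite{BU}, and for arbitrary collusion patterns \cite{YLK}.

A natural next question is which schemes attain these values.
Necessary conditions were obtained in \cite{ZX,TSC} from the equality cases of the converse proofs.
Miki and Matsushima \cite{MM}, continuing \cite{MMM}, stated necessary and sufficient rank equations for linear schemes, treating colluding servers separately from unresponsive or Byzantine servers.
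Dornadula, Pant, Kurri and Krishnan \cite{DPKK} stated conditions for decomposable schemes under arbitrary collusion patterns.
All of these are tests for a scheme that is already given.
They do not say what the schemes passing the test look like, or whether an optimal scheme can do without the sums and the maximum distance separable (MDS) codes of \cite{SJ18}.

This paper answers these questions for one-round, zero-error linear schemes.
We study two models.
The \emph{threshold model} has $T$ colluding, $U$ unresponsive and $B$ Byzantine servers at once.
The \emph{pattern model} has an arbitrary collusion pattern and no faulty servers, and certain servers are merged as explained in Section~\ref{sec:problem}.
The results are as follows.
\begin{itemize}
\item In both models, a private linear scheme is correct and achieves capacity exactly when all its query tuples have the normal form of Definition~\ref{def:nf}.
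For any correct and private linear scheme, the excess download has the same order as the expected defect from this form (Theorem~\ref{thm:main}, the main result).
\item In the threshold model, a random change of basis makes a choice of normal forms private exactly when the numbers of sums of each kind seen by a colluding set do not reveal the index (Theorem~\ref{thm:privacy}).
This turns the characterization into a construction.
\item In the threshold model, we reduce the existence of a capacity-achieving linear scheme with given field and message length to the existence of MDS array codes, both for $T\ge2$ without faulty servers and for $T=1$ with faulty servers.
For any $T$ with faulty servers, we find all admissible lengths when the field has at least as many elements as there are servers (Theorem~\ref{thm:exist}).
\end{itemize}
The proof starts from entropy conditions that hold without linearity (Theorem~\ref{thm:general}).
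They include relations absent from \cite[Theorem~1]{DPKK}, and we show by an example that the conditions stated there are not sufficient.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} states the problem.
Section~\ref{sec:related} reviews earlier schemes and conditions.
Section~\ref{sec:conditions} contains the theorems and proofs, and Section~\ref{sec:confirm} applies them to examples.

\section{Notation}\label{sec:notation}
We write $[1:n]=\{1,\dots,n\}$ and identify a singleton with its element.
For $I\subseteq[1:M]$, $\bar I$ is its complement.
Entropies are to base $q$.

Let $V_k$ be the $L$-dimensional space of linear forms in the message $W_k\in\F_q^L$.
Put $V_I=\bigoplus_{k\in I}V_k$ and $V=V_{[1:M]}$, and let $\pi_I:V\to V_I$ be the projection.
The \emph{support} of $v\in V$ is $\{k:\pi_kv\ne0\}$.
A family of nonzero forms is \emph{separated} if, for every $k$, the nonzero $k$-components of its members are linearly independent.
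Thus, after a change of basis in each message, the members are sums of message symbols and no symbol is used twice.

Let $F$ be separated.
The support of a linear combination of $F$ is the union of the supports of the members with nonzero coefficients.
Hence $F$ is linearly independent, and
\begin{equation}\label{eq:sep}
(\spn F)\cap V_J\ \text{ is spanned by the members whose support is contained in }J.
\end{equation}
By M\"obius inversion, $\spn F$ determines the number of members with each support.
The nonzero images of $F$ under $\pi_I$ are again separated, so $\dim\pi_I(\spn F)$ is the number of members whose support meets $I$.

An $(n,k;w)_q$ \emph{MDS array code} is a list of $n$ matrices in $\F_q^{w\times kw}$, any $k$ of which stack to an invertible matrix.
Reed--Solomon codes give one if $q^w\ge n$.
For $2\le k\le n-2$, one can exist only if $q^w\ge\max\{k+1,n-k+1\}$ \cite{Bush}.

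The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $M$ and on the model of the servers.
They do not depend on $L$, $q$ or the scheme, and there are no additive constants: $O(0)=0$.

\section{Problem Statement}\label{sec:problem}
Each of $N$ servers stores $M\ge2$ independent messages, uniform on $\F_q^L$.
To retrieve $W_m$, the user draws a query tuple $\cQ^{(m)}$ from a finite set, independently of the messages.
A value $Q=(Q_1,\dots,Q_N)$ of positive probability is a \emph{realization for $m$}.
Server $j$ returns $X_j\in\F_q^{\ell_j}$, a function of $Q_j$ and the messages.
The length $\ell_j$ may depend on $Q_j$.
The scheme is \emph{linear} if every response is linear in the messages.
Then $A_j\subseteq V$ denotes the span of the $\ell_j$ forms returned by server $j$, that is, the row space of its query matrix, and $A_R=\sum_{j\in R}A_j$.

The scheme is \emph{correct} if the user always recovers $W_m$ when up to $U$ responses are erased and up to $B$ others are replaced by arbitrary words of the same length.
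It is \emph{private} if the distribution of $\cQ^{(m)}_{\cT}$ does not depend on $m$ for any colluding set $\cT$.
Each model below specifies a range of sets $\kappa$, a range of sets $\cT$, and weights $x_\cT>0$.

\paragraph{Threshold model.}
Here $N=S+U+2B$, and any $T$ servers may collude, where $1\le T<S$.
We let $\kappa$ range over all sets of $S$ servers and $\cT$ over all sets of $T$ servers.
We put $x_\cT=1/\binom{S-1}{T-1}$ and $\sigma=S/T$.

\paragraph{Pattern model.}
Here $U=B=0$, $N=S$, and $\kappa$ is the set of all servers.
The colluding sets form any family that contains the singletons and is closed under subsets.
Fix an optimal fractional partition: weights $x_\cT\ge0$ on the colluding sets that minimize $\sigma=\sum x_\cT$ subject to $\sum_{\cT\ni j}x_\cT=1$ for all $j$.
From now on $\cT$ ranges over the sets of positive weight.
Servers that belong to exactly the same sets $\cT$ are merged into one by concatenating their queries and responses.
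This preserves correctness, the download, and privacy against the sets $\cT$, which is the only privacy our proofs use.

\medskip
In both models,
\begin{equation}\label{eq:weights}
\sum_{j\in\cT\subseteq\kappa}x_\cT=1\quad\text{for each }j\in\kappa,\qquad \sum_{\cT\subseteq\kappa}x_\cT=\sigma .
\end{equation}
For any two servers of $\kappa$, some $\cT\subseteq\kappa$ contains exactly one of them.
Any $\cT$ and any server lie in a common $\kappa$.

By privacy, $\E\ell_j$ does not depend on $m$.
The download is $D=\max_{|R|=S+2B}\sum_{j\in R}\E\ell_j$, and the rate is $L/D$.
With $\Psi_i=\sum_{h=0}^{i-1}\sigma^{-h}$, the capacity is \cite{SJ18,BU,YLK}
\[
C=\frac{S}{S+2B}\cdot\frac1{\Psi_M}.
\]
We call $\Delta=D-L/C$ the \emph{excess download}.
A \emph{capacity-achieving} scheme is a correct and private scheme with $\Delta=0$.

\section{Related Work}\label{sec:related}
\subsection{Sun and Jafar's Scheme and Its Refinements}
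In \cite{SJ18}, each server returns sums of symbols from every nonempty subset of the messages.
The sums over a set $J$ of undesired messages are expanded by an MDS code.
Some coded sums are downloaded alone, and the others are added to desired symbols.
Independent random changes of basis in the messages give privacy.

Write $T/S=t/s$ in lowest terms.
For $N=S$, Zhang and Xu \cite{ZX} showed that the least message length of capacity-achieving linear schemes with fixed response lengths is $Ss^{M-2}$.
Xu, Zhang and Zhang \cite{XZZ} attained this length with MDS array codes whenever
\begin{equation}\label{eq:xzz}
q^w\ge S,\qquad w=\min\{t,s-t\}^{M-2}.
\end{equation}
For $N>S$, the scheme of Sun and Zhang \cite{SZ}, specialized to replicated storage, has length $Ss^{M-1}$ over a sufficiently large field.
For $N=S$ and $T=1$, Tian, Sun and Chen \cite{TSC} attained length $S-1$ with variable response lengths.

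\subsection{Miki and Matsushima's Conditions \cite{MM}}
In our notation, Theorem~5 of \cite{MM} gives for $N=S$ the equations
\begin{equation}\label{eq:mm}
\dim\pi_IA_{[1:S]}=\sum_j\dim\pi_IA_j\quad(I\ni m),\qquad
\dim\pi_{\bar m}A_{[1:S]}=\max_\cT\dim\pi_{\bar m}A_\cT .
\end{equation}
Theorem~3 of that paper gives similar equations for $N>S$ and $T=1$.

\subsection{Dornadula, Pant, Kurri and Krishnan's Conditions \cite{DPKK}}
A response is \emph{decomposable} \cite{TSC} if it is a sum, in an abelian group, of functions of single messages.
For such schemes under a collusion pattern, \cite[Theorem~1]{DPKK} lists four conditions.
The responses are independent (P1) and uniform (P2).
The undesired parts of the responses in a colluding set of positive weight determine all undesired parts (P3).
The desired parts are independent (P4).

\section{Conditions for PIR Properties}\label{sec:conditions}
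We define the normal form and then treat correctness, privacy, capacity and existence in turn.

\subsection{The Normal Form}
\begin{definition}[Normal Form]\label{def:nf}
Let $Q$ be a realization for $m$ of a linear scheme, and let $J$ range over the nonempty subsets of $\bar m$.
A \emph{presentation} of $Q$ has two parts.
The first is a column $z_J$ of $b_J\ge0$ forms with support $J$ for each $J$, such that all these forms together are separated.
The second is, for each server $j$, a linearly independent family in $A_j$, arranged in possibly empty columns
\begin{equation}\label{eq:nf}
\begin{aligned}
y_{j,J}&=G_{j,J}\,z_J+(\text{lower terms}),\\
y_{j,J\cup m}&=a_{j,J}+G'_{j,J}\,z_J+(\text{lower terms}),\\
y_{j,m}&=a_{j,\emptyset}.
\end{aligned}
\end{equation}
Here $G_{j,J}$ and $G'_{j,J}$ are matrices over $\F_q$, and the columns $a_{j,\cdot}$ have entries in $V_m$.
Lower terms are arbitrary linear combinations of the entries of the $z_{J'}$ with $J'\subsetneq J$.
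The \emph{test matrices} are:
\begin{itemize}
\item[(N1)] for each $\kappa$, the coefficient matrix, with $L$ columns, of all entries of the $a_{j,\cdot}$, $j\in\kappa$;
\item[(N2)] for each $\kappa$ and $J$, the stack of the $G_{j,J}$, $j\in\kappa$;
\item[(N3)] for each $\cT$ and $J$, the stack of the $G_{j,J}$ and $G'_{j,J}$, $j\in\cT$.
\end{itemize}
The presentation is a \emph{normal form} if each server $j$ has $\ell_j$ forms and every test matrix is square and invertible (size $0\times0$ is allowed).

The \emph{defect} $\delta(Q)$ is the least $\delta\ge0$ for which some presentation has at least $\ell_j-\delta$ forms at each server $j$, and each of its test matrices has rank within $\delta$ of both its number of rows and its number of columns.
\end{definition}
The defect is finite because the empty presentation is allowed, and it is zero exactly when $Q$ has a normal form.
We call the second index of $y$ the \emph{label} of its entries.
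In a normal form, let $n_{j,K}$ be the number of forms of server $j$ with label $K$.
The vector $(n_{j,K})_K$ is the \emph{type} of server $j$.

\subsection{Conditions for Correctness}
The first part of the next lemma is the usual distance argument; compare \cite{BU}.
\begin{lemma}[Correctness]\label{lem:correct}
A scheme is correct if and only if $X_\kappa$ determines $W_m$ for every $m$, every realization for $m$ and every $\kappa$.
For a linear scheme this means $V_m\subseteq A_\kappa$, which holds for every normal form.
\end{lemma}
\begin{proof}
Two message tuples can lead to the same received word exactly when their responses differ at no more than $U+2B$ servers, that is, when they agree on some $\kappa$.
In a normal form, (N2) lets the user compute the $z_J$ from $X_\kappa$ in increasing order of $|J|$.
Subtraction gives the $a_{j,\cdot}$ for $j\in\kappa$, and (N1) gives $W_m$.
\end{proof}

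\subsection{Conditions for Privacy}
\begin{lemma}[View of a Colluding Set]\label{lem:view}
If all test matrices of \eqref{eq:nf} are invertible, then the support of each form equals its label, and the forms of the servers in any $\cT$ are together separated.
\end{lemma}
\begin{proof}
A form has no $k$-component unless its label contains $k$.
For $k\ne m$, the $k$-components of the forms in $\cT$ whose labels contain $k$ are obtained from the independent forms $\pi_kz_J$, $J\ni k$, by a block triangular matrix with diagonal blocks (N3).
They are therefore independent.
For $k=m$, use (N1) for some $\kappa\supseteq\cT$.
\end{proof}
In particular, the type of server $j$ is determined by $A_j$.
The next theorem uses the random change of basis of \cite{SJ18}.

\begin{theorem}[Conditions for Privacy]\label{thm:privacy}
In the threshold model, take for each $m$ any distribution on tuples $(A_1,\dots,A_N)$ in normal form for $m$.
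Let the user draw such a tuple, apply an independent uniform element of $\prod_k\mathrm{GL}(V_k)$, and send each server the reduced row echelon basis of its space.
This scheme is private if and only if, for every $\cT$, the joint distribution of the types of the servers in $\cT$ does not depend on $m$.
\end{theorem}
\begin{proof}
The types are invariant under the group and can be computed from the queries, so the condition is necessary.
Two separated families with the same supports are mapped to each other, member by member, by an element of the group.
By Lemma~\ref{lem:view}, the tuples $(A_j)_{j\in\cT}$ with given types therefore lie in one orbit.
Given the types, the view of $\cT$ is uniform on this orbit for every $m$.
\end{proof}

\subsection{Conditions for Capacity of General Schemes}
In this subsection the scheme need not be linear.
For a realization $Q$ for $m$, put
\[
r(I,R)=H(X_R\mid W_{\bar I},\ \cQ^{(m)}=Q).
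\]
This number depends on $Q$ only through $Q_R$.
For a linear scheme it equals $\dim\pi_IA_R$.
Let $\eps(Q)$ be the largest of the following nonnegative numbers, over all $\kappa$, $\cT$ and $I\ni m$:
\begin{align}
&\textstyle\sum_{j\in\kappa}\ell_j-r([1:M],\kappa),\label{E1}\\
&\textstyle\sum_{j\in\kappa}r(I,j)-r(I,\kappa),\label{E2}\\
&r(\bar m,[1:N])-r(\bar m,\cT).\label{E3}
\end{align}

We need a quantitative form of fractional subadditivity.
Its equality case is in \cite{JKCP} and was applied to PIR in \cite{DPKK}.
\begin{lemma}[Fractional Subadditivity]\label{lem:frac}
Fix $\kappa$ and $I$, and let $f=r(I,\cdot)$.
Put $\alpha=\sum_{\cT\subseteq\kappa}x_\cT f(\cT)-f(\kappa)$ and $\tau=\sum_{j\in\kappa}f(j)-f(\kappa)$.
Then $0\le\alpha\le\tau$ and $\tau=O(\alpha)$.
\end{lemma}
\begin{proof}
Subadditivity and \eqref{eq:weights} give $\alpha\le\tau$.
Write $f(j|R)=f(R\cup j)-f(R)$ and $\lambda(R)=f(R)+f(\kappa\setminus R)-f(\kappa)$.
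For any ordering of $\kappa$, with $\kappa_{<j}$ the set of predecessors of $j$,
\[
\alpha=\sum_{\cT\subseteq\kappa}x_\cT\sum_{j\in\cT}\bigl[f(j|\cT\cap\kappa_{<j})-f(j|\kappa_{<j})\bigr],
\]
and every bracket is nonnegative.
Placing a given $\cT$ last yields $\alpha\ge x_\cT\lambda(\cT)$.
The function $\lambda$ is nonnegative, submodular and invariant under complements, so $\lambda(R\cap R')\le\lambda(R)+\lambda(R')$.
Each singleton is an intersection of sets $\cT$ and their complements in $\kappa$.
Hence $\lambda(j)=O(\alpha)$, and $\tau=\sum_j[f(j)-f(j|\kappa_{<j})]\le\sum_j\lambda(j)=O(\alpha)$.
\end{proof}

\begin{theorem}[Conditions for Capacity of General Schemes]\label{thm:general}
In either model, every correct and private scheme satisfies
$\Delta=\Theta\bigl(\max_m\E\,\eps(\cQ^{(m)})\bigr)$.
In particular, it achieves capacity if and only if \eqref{E1}--\eqref{E3} vanish for all realizations.
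\end{theorem}
\begin{proof}
We follow the converses of \cite{SJ18,YLK} and keep all slack terms.
Fix $\kappa$, and let $h_m(I,R)$ be the mean of $r(I,R)$ under $\cQ^{(m)}$.
By privacy, $g(I)=\sum_{\cT\subseteq\kappa}x_\cT h_m(I,\cT)$ does not depend on $m$.
Let $\gamma_m$ be the mean of \eqref{E1}, and put
\[
\alpha_m(I)=g(I)-h_m(I,\kappa)\quad(m\in I),\qquad
\beta_m(I)=\sigma h_m(I,\kappa)-g(I)\quad(m\notin I).
\]
By Lemma~\ref{lem:frac}, $\alpha_m(I)$ is nonnegative and has the same order as the mean of \eqref{E2}.
Also
\[
\beta_m(I)=\sum_{\cT\subseteq\kappa}x_\cT H(X_\kappa\mid X_\cT,W_{\bar I},\cQ^{(m)}),
\]
so $0\le\beta_m(I)\le\beta_m(\bar m)\le\sigma\,\E\,\eps(\cQ^{(m)})$.

By Lemma~\ref{lem:correct}, $h_m(I,\kappa)=L+h_m(I\setminus m,\kappa)$ for $m\in I$.
Put $u(I)=g(I)-L\Psi_{|I|}$ and $\Delta_\kappa=\sum_{j\in\kappa}\E\ell_j-L\Psi_M$.
Since $\Psi_i=1+\Psi_{i-1}/\sigma$, we obtain $u(\emptyset)=0$ and
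\begin{align}
u(I)&=\alpha_m(I)+\sigma^{-1}\bigl(u(I\setminus m)+\beta_m(I\setminus m)\bigr)&&(m\in I),\label{eq:rec1}\\
\Delta_\kappa&=\gamma_m+\sigma^{-1}\bigl(u(\bar m)+\beta_m(\bar m)\bigr)&&(m\in[1:M]).\label{eq:rec2}
\end{align}
By induction all terms are nonnegative, and $\Delta_\kappa=O(\max_m\E\,\eps(\cQ^{(m)}))$.

Conversely, \eqref{eq:rec2} shows that $\gamma_m$, $\beta_m(\bar m)$ and $u(\bar m)$ are $O(\Delta_\kappa)$ for all $m$.
Every proper subset $I$ lies in some $\bar m$.
Removing one element at a time in \eqref{eq:rec1} gives $u(I)=O(\Delta_\kappa)$, and so $\alpha_k(I)=O(\Delta_\kappa)$ for $k\in I$.
This bounds the means of \eqref{E1} and of \eqref{E2} for $I\ne[1:M]$.
For $I=[1:M]$, \eqref{E2} is at most \eqref{E1}.
The sets $\kappa\supseteq\cT$ cover all servers, so \eqref{E3} is at most $\sum_{\kappa\supseteq\cT}[r(\bar m,\kappa)-r(\bar m,\cT)]$.
The bounds on $\beta_m(\bar m)$ control the mean of this sum.
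Hence $\E\,\eps(\cQ^{(m)})=O(\max_\kappa\Delta_\kappa)$.

Finally, for $|R|=S+2B$, the number $\sum_{j\in R}\E\ell_j-L/C$ is $(S+2B)/S$ times the average of $\Delta_\kappa$ over $\kappa\subseteq R$.
Thus $\Delta=\Theta(\max_\kappa\Delta_\kappa)$.
\end{proof}

\subsection{Conditions for Capacity of Linear Schemes}
For $M\ge3$, a subspace of $V$ need not have a separated basis.
The next lemma is the key step.
It shows that a response which can be completed efficiently for every desired index must have one, up to a small loss.

\begin{lemma}[Separation of a Response]\label{lem:key}
Let $A\subseteq V$ be a subspace and $\eta\ge0$.
Suppose that for every $k$ there is a subspace $Y_k$ with $V_k\subseteq A+Y_k$ and
\[
\dim(\pi_IA\cap\pi_IY_k)\le\eta\qquad\text{whenever }k\in I,\ |I|\le2 .
\]
Then $A$ contains a separated family with at least $\dim A-O(\eta)$ members.
\end{lemma}
\begin{proof}
Put $Z_k=A\cap\ker\pi_k$.

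\emph{Step 1: there is a linear map $e_k:A\to Z_k$, equal to the identity on $Z_k$, such that $\pi_le_k$ has rank at most $2\eta$ on $Z_l$ for every $l$.}
Let $P=(A+Y_k)\cap\ker\pi_k$, and let $Y'$ be a complement of $Z_k\cap Y_k$ in $Y_k\cap\ker\pi_k$.
The elements of $P$ are the sums $a+y$ over pairs $(a,y)\in A\times Y_k$ with $\pi_ka=-\pi_ky$.
Among these pairs, the condition $\pi_ka=0$ has codimension at most $\eta$.
So $Z_k\oplus Y'$ has codimension at most $\eta$ in $P$.
Choose a linear map $\rho:P\to Z_k$ that is the identity on $Z_k$ and zero on $Y'$.
Because $V_k\subseteq A+Y_k$, we have $\pi_{\bar k}a=a-\pi_ka\in P$ for all $a\in A$.
Define $e_ka=\rho(\pi_{\bar k}a)$.

This map fixes $Z_k$, and $\pi_ke_k=0$.
Let $l\ne k$.
For $a$ in a subspace of $Z_l$ of codimension at most $\eta$, we have $\pi_{\bar k}a=e_ka+y$ with $y\in Y'$.
The map $\pi_{\{k,l\}}$ kills the left side, so
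\[
\pi_le_ka=\pi_{\{k,l\}}e_ka\in\pi_{\{k,l\}}A\cap\pi_{\{k,l\}}Y_k .
\]
The rank bound follows.

\emph{Step 2.}
For a set $J$ of messages, put
\[
A^J=A\cap V_J=\bigcap_{l\notin J}Z_l,\qquad A^{<J}=\sum_{k\in J}A^{J\setminus k},\qquad Z(J)=\sum_{k\in J}Z_k .
\]
We claim that $A^{<J}$ has codimension $O(\eta)$ in $A^J\cap Z(J)$.
Let $p=\prod_{k\in J}(1-e_k)$, in any fixed order.
Each factor maps a subspace of $Z_l$ of codimension at most $2\eta$ into $Z_l$, and $1-e_l$ kills $Z_l$.
So $p$ has rank $O(\eta)$ on $Z_l$ for each $l\in J$, and hence on $Z(J)$.
Next, each $e_k$ with $k\in J$ maps a subspace of $A^J$ of codimension $O(\eta)$ into $A^J\cap Z_k=A^{J\setminus k}$.
Applying the factors one at a time, we get $a-pa\in A^{<J}$ on a subspace of $A^J$ of codimension $O(\eta)$.
On a subspace of $A^J\cap Z(J)$ of codimension $O(\eta)$, both this relation and $pa=0$ hold.
This proves the claim.

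\emph{Step 3.}
We adapt the standard construction of a basis for a distributive lattice of subspaces \cite[Chapter~1]{PP}.
For $J\ne\emptyset$, let $\Gamma_J$ be a complement of $A^{<J}$ in $A^J$.
Its nonzero elements have support $J$, and $A^J=\sum_{J'\subseteq J}\Gamma_{J'}$ by induction.
List the sets $J$ by increasing size.
Every space listed before $\Gamma_J$ lies in $Z(J)$, and $\dim(\Gamma_J\cap Z(J))=O(\eta)$ by Step~2.
Therefore
\[
\dim A\le\sum_J\dim\Gamma_J\le\dim A+O(\eta).
\]
Take the union of bases of the $\Gamma_J$, and fix $k$.
The members whose support misses $k$ span $Z_k$.
So at most $\dim\pi_kA+O(\eta)$ members have $k$ in their support, and their $k$-components span $\pi_kA$.
Deleting $O(\eta)$ members makes these components independent.
Doing so for each $k$ proves the lemma.
\end{proof}

\begin{theorem}[Conditions for Capacity of Linear Schemes]\label{thm:main}
In either model, a private linear scheme is correct and achieves capacity if and only if every realization has a normal form.
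More generally, every correct and private linear scheme satisfies
\begin{equation}\label{eq:main}
\Delta=\Theta\Bigl(\max_m\E\,\delta(\cQ^{(m)})\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
The first assertion follows from \eqref{eq:main} and Lemma~\ref{lem:correct}.

We first show that $\eps(Q)=O(\delta(Q))$, which gives the upper bound on $\Delta$ by Theorem~\ref{thm:general}.
Take a presentation attaining $\delta=\delta(Q)$.
For $I\ni m$, let $\nu$ be the number of forms at the servers of $\kappa$ whose labels meet $I$.
Express their images under $\pi_I$ in a basis of $V_m$ and the independent forms $\pi_Iz_J$, $J\cap I\ne\emptyset$.
The resulting matrix is block triangular with diagonal blocks (N1) and (N2).
Its rank is at least the sum of their ranks, so $r(I,\kappa)\ge\nu-O(\delta)$.
The other forms vanish under $\pi_I$, so $\sum_{j\in\kappa}r(I,j)\le\nu+O(\delta)$.
For $I=[1:M]$ we also have $\sum_{j\in\kappa}\ell_j\le\nu+O(\delta)$.
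This bounds \eqref{E1} and \eqref{E2}.
In the same way (N3) gives $r(\bar m,\cT)\ge\sum_Jb_J-O(\delta)$, while $r(\bar m,[1:N])\le\sum_Jb_J+O(\delta)$.
This bounds \eqref{E3}.

For the other direction, fix a realization $Q$ for $m$.
By privacy, for each $\cT$ and $k$ some realization for $k$ agrees with $Q$ on $\cT$.
Let $Q^{\cT,k}$ be one with least $\eps$, and put
\[
\eta=\eps(Q)+\sum_{\cT,k}\eps(Q^{\cT,k}).
\]
The queries to $\cT$ have the same distribution under $m$ and $k$, and a minimum is at most a conditional mean.
Hence $\E\,\eps(Q^{\cT,k})\le\E\,\eps(\cQ^{(k)})$, and $\E\eta=O(\Delta)$ by Theorem~\ref{thm:general}.
It remains to prove $\delta(Q)=O(\eta)$.

\emph{Step 1: single servers.}
Given $j$, choose $\cT\ni j$ and $\kappa\supseteq\cT$.
Let $Y_k$ be the sum of the spaces of the servers $\kappa\setminus j$ in $Q^{\cT,k}$.
By Lemma~\ref{lem:correct} and \eqref{E2}, Lemma~\ref{lem:key} applies to $A_j$.
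Since $\ell_j-\dim A_j\le\eta$ by \eqref{E1}, we get a separated family $F_j\subseteq A_j$ with at least $\ell_j-O(\eta)$ members.

\emph{Step 2: sets of servers.}
Call a member \emph{pure} if its support misses $m$.
Consider the following lists:
\begin{itemize}
\item[(i)] for each $\cT$ and $k$, the nonzero $k$-components of the members of the $F_j$, $j\in\cT$;
\item[(ii)] for each $\kappa$ and $k\ne m$, the nonzero $k$-components of the pure members of the $F_j$, $j\in\kappa$.
\end{itemize}
Server $j$ contributes independent vectors of $\pi_IA_j$, where $I=\{k\}$ in (i) and $I=\{m,k\}$ in (ii).
The kernel of the sum map $\bigoplus_j\pi_IA_j\to V$, taken over the servers of the list, has dimension at most $\eta$.
This follows from \eqref{E2} for $Q^{\cT,k}$ in case (i), and for $Q$ in case (ii).
We may thus delete $O(\eta)$ members so that every list is independent.

\emph{Step 3: a presentation.}
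Let $P=\pi_{\bar m}A_{[1:N]}$.
Let $F^{\mathrm{int}}_\cT$ consist of the nonzero images under $\pi_{\bar m}$ of the members of the $F_j$, $j\in\cT$.
Let $F^{\mathrm{pure}}_\kappa$ consist of the pure members of the $F_j$, $j\in\kappa$.
By Step~2 these are separated families in $P$.
Each has at least $\dim P-O(\eta)$ members.
For $F^{\mathrm{int}}_\cT$ this follows from \eqref{E3}.
For $F^{\mathrm{pure}}_\kappa$, note that the number of non-pure members at the servers of $\kappa$ is at most
\begin{equation}\label{eq:nonpure}
\sum_{j\in\kappa}\dim\pi_mA_j\le L+\eta .
\end{equation}
So there are at least $\dim A_\kappa-L-O(\eta)$ pure ones, and $\dim A_\kappa-L=\dim\pi_{\bar m}A_\kappa\ge\dim P-\eta$.

Fix one set $\cT_0$.
Let the $z_J$ be the members of $F^{\mathrm{int}}_{\cT_0}$ grouped by support, and keep them fixed from now on.
Their span $P_0$ has codimension $O(\eta)$ in $P$.
For each $j$ and each support, take the span of the members of $F_j$ with that support.
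Replace these members by a basis of the subspace of that span which $\pi_{\bar m}$ maps into $P_0$.
This loses $O(\eta)$ members.
It preserves supports and the independence of the lists, so the updated families $F^{\mathrm{int}}_\cT$ and $F^{\mathrm{pure}}_\kappa$ are separated and span subspaces of codimension $O(\eta)$ in $P_0$.
A member with support $J$ or $J\cup m$ now projects into $P_0\cap V_J$.
By \eqref{eq:sep}, the families $F_j$, labelled by support, have the form \eqref{eq:nf}.

\emph{Step 4: the test matrices.}
By \eqref{eq:nonpure}, (N1) has at most $L+\eta$ rows.
They span a subspace of codimension $O(\eta)$ in $\pi_mA_\kappa=V_m$, as required.
For (N2) or (N3), let $F$ be $F^{\mathrm{pure}}_\kappa$ or $F^{\mathrm{int}}_\cT$, respectively.
For every $J$, the space $(\spn F)\cap V_J$ has codimension $O(\eta)$ in $P_0\cap V_J$.
By \eqref{eq:sep} and M\"obius inversion, the number of members of $F$ with support $J$ differs from $b_J$ by $O(\eta)$.
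This is the number of rows of the test matrix.
Taking $z_J$-coordinates is a surjection $P_0\cap V_J\to\F_q^{b_J}$.
It kills the members of $F$ with smaller support, and maps those with support $J$ to the rows of the test matrix.
The rank is therefore at least $b_J-O(\eta)$.
Hence $\delta(Q)=O(\eta)$.
\end{proof}

Thus the sums and the MDS structure of \cite{SJ18} are forced in every optimal linear scheme.
By \eqref{eq:main}, the rates of a sequence of correct and private linear schemes tend to capacity exactly when $\max_m\E\,\delta(\cQ^{(m)})/L\to0$.

\subsection{Conditions for Existence}
We now work in the threshold model, with $T/S=t/s$ in lowest terms.
In a normal form for $m$, the matrices (N3) are square for all $\cT$.
Since $N>T$, exchanging one server of $\cT$ shows that
\begin{equation}\label{eq:width}
n_{j,J}+n_{j,J\cup m}=b_J/T\qquad\text{for all }j\text{ and }\emptyset\ne J\subseteq\bar m .
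\end{equation}
Rank computations of the following kind appear in \cite{ZX} for $N=S$ and fixed response lengths.

\begin{lemma}[Ranks of a Response]\label{lem:ranks}
Suppose $T\ge2$ or $N>S$.
In every realization of a capacity-achieving linear scheme, $\dim\pi_IA_j=(L/S)\Psi_{|I|}$ for all $j$ and all $I\ne[1:M]$.
If $N>S$, this also holds for $I=[1:M]$.
\end{lemma}
\begin{proof}
Let $I$ be a nonempty set in the stated range, and take a realization for some $m\in I$.
By Theorem~\ref{thm:main}, Lemma~\ref{lem:view}, (N1), (N2) and \eqref{eq:width},
\begin{equation}\label{eq:count}
\sum_{i\in\kappa}r(I,i)=L+\sum_{J\cap I\ne\emptyset}b_J=L+T\,r(I\setminus m,j)
\end{equation}
for all $\kappa$ and $j$.
We claim that $r(I,i)$ is the same for all servers $i$.
If $N>S$, exchange one server of $\kappa$ in \eqref{eq:count}.
Otherwise $T\ge2$ and there is some $k\notin I$.
In a realization for $k$, the claim follows from \eqref{eq:width} with $k$ in place of $m$.
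By privacy, any two queries of our realization occur together in a realization for $k$, which proves the claim.

Hence $S\,r(I,j)=L+T\,r(I\setminus m,j)$.
Every query of server $j$ occurs for every desired index, so this recursion holds for every query and every $m\in I$.
Induction on $|I|$ completes the proof.
\end{proof}

\begin{theorem}[Conditions for Existence]\label{thm:exist}
Consider capacity-achieving linear schemes over $\F_q$ with message length $L$ in the threshold model.
Below, $c$ denotes a positive integer.
\begin{itemize}
\item[(a)] Let $N=S$ and $T\ge2$.
A scheme exists if and only if $L=cSs^{M-2}$ and, for every $i\in[1:M-1]$, there is an $(S,T;w_i)_q$ MDS array code with $w_i=c\,t^{M-1-i}(s-t)^{i-1}$.
\item[(b)] Let $N>S$.
If a scheme exists, then $L=cSs^{M-1}$.
For such $L$, a scheme exists whenever $q^c\ge N$.
\item[(c)] Let $N>S$ and $T=1$.
A scheme exists if and only if $L=cS^M$ and there is an $(N,S;c)_q$ MDS array code.
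\end{itemize}
\end{theorem}
\begin{proof}
\emph{Necessity.}
For a nonempty set $\Omega$, consider unknowns $\omega_J$, $\emptyset\ne J\subseteq\Omega$, with $\sum_{J\cap I\ne\emptyset}\omega_J=(L/S)\Psi_{|I|}$ for all $I\subseteq\Omega$.
The solution is unique by M\"obius inversion, and the binomial theorem shows that it is
\begin{equation}\label{eq:sol}
\omega_J=c\,t^{|\Omega|-|J|}(s-t)^{|J|-1},\qquad c=\frac{L}{Ss^{|\Omega|-1}} .
\end{equation}
If all $\omega_J$ are integers, so is $c$, because $t^{|\Omega|-1}$ and $(s-t)^{|\Omega|-1}$ are coprime.

In case (a), Lemma~\ref{lem:ranks} and \eqref{eq:width} let us take $\Omega=\bar m$ and $\omega_J=b_J/T$.
Condition (N3) then gives the required codes.
If $N>S$, take $\Omega=[1:M]$ and $\omega_J=n_{j,J}$.
This gives the length in (b).
If also $T=1$, then $n_{j,J}=c$ for $|J|=1$, and (N2) gives the code in (c).

\emph{Sufficiency.}
By Theorems~\ref{thm:privacy} and~\ref{thm:main}, it is enough to give one normal form for each $m$, with types that do not depend on $m$.
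We set all lower terms to zero.
In each construction below $\sum_{J\ni k}b_J=TL/S\le L$ for $k\ne m$, so separated columns $z_J$ exist.
Once the test matrices are invertible, the forms of each server are independent by Lemma~\ref{lem:view}.

For (a) we follow \cite{XZZ}.
Put $\nu_i=(c/s)t^{M-i}(s-t)^{i-1}$ for $i\in[1:M]$.
Then $\nu_i+\nu_{i+1}=w_i$ and $S\nu_i=Tw_i$ for $i<M$.
As $S\nu_1$ is an integer, there are $d_1,\dots,d_S\in(-1,1)$ with sum zero such that every $\nu_1-d_j$ is an integer.
Define
\[
n_{j,K}=\nu_{|K|}+(-1)^{|K|}d_j .
\]
These numbers are integers by induction on $|K|$.
They exceed $-1$, so they are nonnegative.
For $\emptyset\ne J\subseteq\bar m$ they satisfy $n_{j,J}+n_{j,J\cup m}=w_{|J|}$ and $\sum_jn_{j,J}=Tw_{|J|}$.
Also $\sum_j\sum_{K\ni m}n_{j,K}=L$.
Lemma~3 of \cite{XZZ} states that, for an $(S,T;w)_q$ MDS array code and integers $0\le n_j\le w$ with sum $Tw$, one can select $n_j$ rows of the $j$th matrix so that the selected rows form an invertible matrix.
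Apply it with $w=w_{|J|}$ and $n_j=n_{j,J}$.
Let $G_{j,J}$ be the selected rows and $G'_{j,J}$ the others.
This gives (N2) and (N3).
Distributing a basis of $V_m$ among the $a_{j,\cdot}$ gives (N1).

For (b), use the types \eqref{eq:sol} with $\Omega=[1:M]$.
Each server has $L/S=cs^{M-1}$ forms whose labels contain $m$.
The direct sum of $s^{M-1}$ copies of an $(N,S;c)_q$ code gives (N1).
For the other matrices we use evaluation with multiplicities, as in \cite{RT}.
Choose distinct $\theta_1,\dots,\theta_N\in\F_{q^c}$.
Expand a polynomial over $\F_{q^c}$ of degree less than $St=Ts$ in powers of $x-\theta_j$.
Let $G_j$ return its first $t$ coefficients and $G'_j$ the next $s-t$.
A nonzero polynomial of this degree cannot have $S$ zeros of multiplicity $t$, or $T$ zeros of multiplicity $s$.
So these maps satisfy (N2) and (N3).
Over $\F_q$ they have $ct$ and $c(s-t)$ rows.
For $|J|=i$, the direct sum of $t^{M-1-i}(s-t)^{i-1}$ copies has the required size.

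For (c), use the same types, with $t=1$ and $s=S$.
Direct sums of the given code supply (N1) and (N2).
Let $G'_{j,J}$ complete $G_{j,J}$ to an invertible matrix.
It has $(S-1)n_{j,J}=n_{j,J\cup m}$ rows, and (N3) holds.
\end{proof}

The length in (a) is that of \cite{ZX}, and the construction is essentially that of \cite{XZZ}.
What (a) adds is that the codes cannot be avoided.
For $2\le T\le S-2$ and $L=Ss^{M-2}$, every capacity-achieving linear scheme needs
\[
q^w\ge\max\{T+1,S-T+1\}>S/2
\]
with $w$ as in \eqref{eq:xzz}.
So the requirement on $q^w$ in \eqref{eq:xzz} is optimal within a factor of two.
Part (b) shows that the length in \cite{SZ} is optimal among linear schemes for replicated storage with faulty servers, and that $q\ge N$ suffices for it.
For $T=1$ and $q\ge N$, tolerating a single unresponsive server raises the least length of a capacity-achieving linear scheme from $S-1$ \cite{TSC} to $S^M$.

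\subsection{Summary}
Table~\ref{tab} collects the conditions for a private scheme to be correct and capacity-achieving.
\begin{table}[ht]
\centering
\caption{Conditions for capacity-achieving PIR in both models}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}\hline
 & General schemes & Linear schemes\\\hline
Correctness & each $X_\kappa$ determines $W_m$ & implied by the normal form\\\hline
Capacity & \eqref{E1}--\eqref{E3} vanish & $\ell_j$ forms \eqref{eq:nf}, with (N1)--(N3) invertible\\\hline
Excess download (if correct) & $\Theta(\max_m\E\,\eps)$ & $\Theta(\max_m\E\,\delta)$\\\hline
\end{tabular}
\end{table}

\section{Confirmation}\label{sec:confirm}
\subsection{Known Capacity-Achieving Schemes}
The schemes of \cite{SJ18,ZX,XZZ} are normal forms without lower terms.
The matrices $G_{j,J}$ and $G'_{j,J}$ are the parts of their generator matrices assigned to server $j$.
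In the scheme of \cite{TSC}, all responses contain the same interference sum.
If this sum is nonzero with support $J$, then $b_J=1$ and the other $b_{J'}$ vanish.
One server returns $z_J$, and the other $S-1$ servers add distinct desired symbols to it.
If the sum is zero, only the columns $a_{j,\emptyset}$ occur.
Both cases are normal forms, here with random types.

\subsection{Earlier Conditions}
The maximum in \eqref{eq:mm} must be read as ``for every $\cT$'', as in the proof in \cite{MM}.
Indeed, downloading all messages from one server and nothing from the others satisfies \eqref{eq:mm} as printed, at rate $1/M$.
With this reading, and with redundant rows removed from the query matrices, \eqref{eq:mm} is the linear case of Theorem~\ref{thm:general} in the threshold model with $N=S$.

Conditions P1--P4 of \cite{DPKK} contain \eqref{E2} only for $I=\{m\}$ and $I=[1:M]$.
They are necessary, but the following scheme shows that they are not sufficient.
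Let $N=S=2$, $T=1$, $M=3$, $L=2$ and $q=3$.
A query is a triple of nonzero forms $v_k\in V_k$, and the response is $(v_1-v_2,\ v_2-v_3)$.
Server~1 receives a uniform triple.
Write $\bar m=\{k,l\}$.
Server~2 receives the same triple with $v_l$ negated and with $v_m$ replaced by a uniform $v'_m\in V_m\setminus\spn(v_m)$.
Its triple is also uniform, so the scheme is private.

The user obtains $v_k-v_l$ and $v_k+v_l$, then $v_k$ and $v_l$, and then $v_m$ and $v'_m$.
So the scheme is correct, and its four response symbols are independent and uniform (P1, P2).
The undesired part of each response spans $\spn(v_k,v_l)$ (P3), and the desired parts are independent (P4).
Yet the rate is $1/2$, whereas the capacity is $4/7$.
The quantity \eqref{E2} is positive for $I=\{m,k\}$, and $A_1$ has no separated basis.

\subsection{A Nonlinear Scheme}
The description of responses as sums does not extend to nonlinear schemes.
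Let $N=S=2$, $T=1$, $W_1=(a_1,a_2)$ and $W_2=(b_1,b_2)$.
The two possible responses of each server are
\[
\begin{array}{lll}
\text{server 1:}& X=(b_1,\ a_1+a_2b_1),& X'=(a_2,\ b_2+a_2b_1),\\[2pt]
\text{server 2:}& Y=a_2+b_1,& Y'=a_1+b_2+a_2b_1 .
\end{array}
\]
For $W_1$ the user requests $(X,Y)$ or $(X',Y')$ with equal probability.
For $W_2$ the user requests $(X,Y')$ or $(X',Y)$ with equal probability.
Each server sees a uniform query, the desired message is recovered by substitution, and the rate is the capacity $2/3$.

For a decomposable response, whether two values of $W_1$ give the same response does not depend on $W_2$.
But $W_1=(0,0)$ and $W_1=(0,1)$ give the same $Y'$ exactly when $b_1=0$.
So no relabelling of the messages or responses makes this scheme decomposable.
It is covered by Theorem~\ref{thm:general} and lies outside the classes of \cite{MM,DPKK}.

\section{Conclusion}
We determined the form of the queries of all capacity-achieving linear PIR schemes in the threshold and pattern models.
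The excess download of a correct and private linear scheme measures, up to constant factors, its expected defect from this form.
In the threshold model, the normal form yields a construction and converse bounds on the message length and the field size.
We have not optimized the constants in \eqref{eq:main}.
We leave open an explicit description of the nonlinear capacity-achieving schemes, and the case of arbitrary collusion patterns combined with faulty servers.

\end{document}
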